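# Explaining Away with a Quarter of the Causes Unobserved: A Sharp Threshold for Diagnosis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Negative product synergy guarantees that one cause explains away another once all remaining causes are observed. It has been proposed as a basis for bounding diagnostic probabilities by search. We determine how far it must be strengthened before those probabilities can be approximated efficiently. Consider $n$ independent binary causes and a strictly positive likelihood that can be evaluated at any diagnosis. Suppose that explaining away holds, for all priors, whenever at most $\kappa n$ causes are unobserved. For every fixed $\kappa<1/4$, we construct such models in which approximating the probability of the evidence, even within an exponential factor, takes exponentially many evaluations. For every fixed $\kappa>1/4$, a randomized algorithm approximates it to any relative accuracy in polynomial time.**

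## I. Explaining Away with Unobserved Causes

You come home to a dark kitchen and a warm refrigerator. The bulb may have blown, the compressor may have failed, or the circuit breaker may have tripped. Once you have inspected any one of the three, confirming a second fault cannot make the third more likely. Before you inspect the breaker, however, a blown bulb makes a tripped breaker less likely, and therefore makes a failed compressor *more* likely. Whether two causes compete depends on how many others remain unobserved.

Wellman and Henrion [16] showed that *negative product synergy* characterizes explaining away when the other causes are given, and they noted the chaining pattern of our example. They also proposed the condition as the basis for extending the search algorithm TopN [10] beyond noisy-OR networks. Druzdzel and Henrion [5] showed that one unobserved cause can reverse the intercausal sign even for a single effect. They introduced a stronger condition, product synergy II, that excludes such reversals.

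Between these conditions lies a scale: we may require explaining away whenever at most $k$ of the $n$ causes are unobserved. Its two ends are familiar. At $k=2$, the logarithm of the likelihood is submodular. Optimization over this class requires exponentially many queries [7], and guarantees for sampling need further assumptions [8]. At $k=n$, the condition is the *Rayleigh* property [15], under which Eldan and Shamir [6] bounded the eigenvalues of the correlation matrix by 2. Their bound, combined with Oppenheim's trickle-down theorem [13], gives efficient sampling when $k/n$ is a constant above $1/2$. The resulting estimate diverges at $1/2$. We know of no earlier result that locates the boundary between the two regimes.

This paper places the boundary at $k=n/4$. Section II defines the scale. Section III presents the lower bound and the matching algorithm. Section IV extends the lower bound to explicitly described models and to additive synergy, and Section V draws the consequences for search. Proofs are in the Appendix.

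## II. Orders of Product Synergy

A *diagnosis* is a vector $x\in\{0,1\}^n$ recording which causes are present. The evidence $C$ may be one finding or a conjunction of findings. Its likelihood is $f(x)=\Pr(C\mid x)$. As in [16], we assume throughout that $f$ is strictly positive. The causes have *positive influences* if $f$ is nondecreasing in each coordinate.

The causes are independent a priori, with probabilities $\pi\in[0,1]^n$. The posterior is proportional to

$$f(x)\prod_i \pi_i^{x_i}(1-\pi_i)^{1-x_i}.$$

Because $f>0$, it depends continuously on $\pi$ over the whole cube. Observing cause $i$ has the same effect as setting $\pi_i$ to 0 or 1. We call such a cause *closed*, and every other cause *open*.

**Definition 1 *(Synergy of Order $k$)*:** The likelihood $f$ has *negative product synergy of order $k$*, written $X_k^-$, if for every $\pi$ with at most $k$ open causes and all $i\ne j$,

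$$\operatorname{Cov}(x_i,x_j\mid C)\le 0.$$

The two causes being compared count among the $k$. Thus $X_2^-$ is the condition of [16] for all pairs, and $X_{k+1}^-$ implies $X_k^-$. Product synergy II for all pairs, which allows any joint prior on the remaining causes, implies $X_n^-$.

An algorithm receives $\pi$ and may *query* $f$ at diagnoses of its choice.

## III. The Threshold

**Theorem 1 *(Lower Bound)*:** Fix $0<\kappa<1/4$. There are constants $p\in(0,1)$ and $c>0$ and, for every large even $n$, a family of strictly positive likelihoods with positive influences and $X^-_{\lfloor\kappa n\rfloor}$, such that the following holds. Give every cause the prior $p$. For each task below, any randomized algorithm making at most $e^{cn}$ queries fails with probability more than $1/3$ on some member of the family:

1. estimating $\Pr(C)$ within a factor $e^{cn}$;
2. finding a diagnosis whose posterior probability is within a factor $e^{cn}$ of the largest;
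3. estimating $\Pr(x_1=1\mid C)$ within an additive error $c$.

The construction hides a set $A$ of $n/2$ causes. Let $ny_1$ and $ny_2$ count the causes present inside and outside $A$. We make the posterior proportional to $e^{nU(y)}$, where

$$U(y)=-\frac{\alpha}{2}\Big(y_1+y_2-\frac12\Big)^2+\varphi(y_1-y_2). \tag{1}$$

The first term makes all causes compete. The second rewards diagnoses concentrated in $A$. It vanishes for small imbalances, so queries are unlikely to detect it. This way of hiding a partition comes from submodular optimization [7], and a confining term like the first is studied in [2]. What must be shown here is that explaining away survives linearly many unobserved causes with arbitrary priors.

A heuristic calculation suggests the constant. An imbalance $s$ costs about $2s^2n$ in entropy, so the reward needs curvature $\varphi''=\gamma>4$. Now suppose we compare two causes in $A$, while about $k$ causes outside $A$ are open. Confirming a cause in $A$ displaces one outside it and changes the imbalance by $2/n$. The reward then contributes $4\gamma/n$ to the log odds ratio of the pair. The open causes resist repeated displacement and contribute at most $-4/k$. Explaining away survives if $k<n/\gamma$.

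No other construction improves on this constant.

**Theorem 2 *(Matching Upper Bound)*:** Fix $1/4<\kappa\le1$. There are constants $\Lambda$, $c>0$, and $n_0$ such that the following hold for $n\ge n_0$, every strictly positive $f$ with $X^-_{\lceil\kappa n\rceil}$, and every independent prior:

1. The posterior correlation matrix of the open causes has no eigenvalue above $\Lambda$.
2. If at least two causes are open, the Gibbs sampler that resamples a uniformly random pair of them has spectral gap at least $c/n^2$.
3. If the values of $f$ and $\pi$ are $b$-bit rationals, a randomized algorithm estimates $\Pr(C)$ within a factor $1+\epsilon$, and all posterior marginals within $\epsilon$. It succeeds with probability at least $2/3$ and takes time polynomial in $n$, $b$, and $1/\epsilon$.

Theorem 2 does not require positive influences. It makes no claim about finding the most probable diagnosis.

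Like other trickle-down arguments [2], [13], the proof opens causes one at a time and tracks the growth of a variance. Tracking the largest eigenvalue would discard the signs of the correlations at the first step. We instead track the variance of the number of causes present in a subset, maximized over both the subset and the prior. The bound on this quantity diverges only when $4k$ causes are open.

## IV. Extensions

### A. Explicit Likelihoods

The lower bound persists when the algorithm can read a description of the likelihood. We use the coding method of Dobzinski and Vondrák [4].

**Theorem 3:** Fix $0<\kappa<1/4$, and take the prior of Theorem 1. Let a strictly positive $f$ be given by a Boolean circuit, with the promise that it has positive influences and $X^-_{\lfloor\kappa n\rfloor}$. For some $c>0$, no randomized polynomial-time algorithm estimates $\Pr(C)$ within a factor $e^{cn}$ unless $\mathrm{NP}=\mathrm{RP}$.

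### B. Additive Synergy

To handle indirect evidence, Wellman and Henrion combine product synergy with *negative additive synergy*. For a finding with likelihood $q$, this means $q_{11}+q_{00}\le q_{10}+q_{01}$ for every pair of causes and every assignment to the others. Imposing both conditions on each finding does not remove the obstacle.

**Theorem 4:** Theorem 1 remains true when $C$ is a conjunction of $O(n)$ conditionally independent findings, each with positive influences, negative product synergy, and negative additive synergy. The algorithm may query each finding's likelihood separately.

## V. Occam's Razor and Search

Under negative product synergy, the factor by which a cause improves a diagnosis can only fall as the diagnosis grows. TopN uses this fact to prune extensions and to bound their total probability [10], [16]. Its bounds are valid for every likelihood in Theorem 1.

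They are computed, however, from priors and from likelihoods of individual diagnoses. By Theorem 1, valid upper and lower bounds on $\Pr(C)$ obtained in this way can remain exponentially far apart after exponentially many evaluations. A better search order or pruning rule cannot prevent this, even one that exploits explaining away whenever at most 24% of the causes are unobserved.

The examples involve no extreme priors or influences. Each cause has a constant prior and multiplies the likelihood by a bounded factor. Their probable diagnoses do contain linearly many causes, unlike the medical cases on which TopN was tested [10].

## VI. Conclusions

For independent binary causes and positive likelihoods, explaining away guarantees efficient approximation of diagnostic probabilities if it survives a fixed fraction of unobserved causes above one quarter. At any smaller fraction it gives no such guarantee. We have not determined the behavior at exactly $n/4$. The constants in Theorem 2 also grow very rapidly as $\kappa$ approaches $1/4$, and we have not tried to optimize them.

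## Appendix: Proofs

### A. The Lower Bound

Fix $\kappa<1/4$. Choose rationals $\gamma$ and $\alpha$ with

$$4<\gamma<1/\kappa,\qquad \alpha-\gamma-\alpha\gamma\kappa>0. \tag{2}$$

Let

$$\mathcal I(s)=(\tfrac12+s)\log(1+2s)+(\tfrac12-s)\log(1-2s)=2s^2+O(s^4).$$

Since $\gamma>4$, we can choose $s_*\in(0,1/2)$ and then a rational $\delta\in(0,s_*/2)$ with $\gamma(s_*-2\delta)^2/2>\mathcal I(s_*)$.

Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,\delta]$ and whose second derivative rises linearly from 0 to $\gamma$ on $[\delta,2\delta]$ and then stays at $\gamma$. Then

$$\varphi(s_*)>\mathcal I(s_*). \tag{3}$$

Choose $\beta\ge\alpha+\gamma$ with $e^\beta$ an integer, and set $p=1/(1+e^\beta)$. For $|A|=n/2$ and $U$ as in (1), define

$$f_A(x)=\exp\Big(\beta\big(\textstyle\sum_i x_i-n\big)+nU(y(x))\Big).$$

Define $f_0$ in the same way with $\varphi$ replaced by zero. It does not depend on $A$. Our family consists of $f_0$ and all the $f_A$.

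On $[0,1/2]^2$, the partial derivatives of $U$ are at most $\beta/2$ in absolute value. Adding a cause therefore multiplies the likelihood by a factor between $e^{\beta/2}$ and $e^{3\beta/2}$. Its largest value is $e^{-\alpha n/8}<1$. Every member of the family is thus a likelihood with positive influences.

For open causes $i\neq j$, let $\omega=\log(P_{11}P_{00}/P_{10}P_{01})$, where $P$ is their joint posterior. The covariance of the pair has the sign of $\omega$.

**Lemma 1:** There is $c_0>0$ such that, for all large even $n$, every member of the family and every prior with at most $\kappa n$ open causes give $\omega\le-c_0/n$ for every open pair.

*Proof:* Otherwise there is a sequence of instances with $n\to\infty$ and $\liminf n\omega\ge0$. Passing to a subsequence, we may assume that all use the same function $U$.

Let $e_l$ be $(1,0)$ for $l\in A$ and $(0,1)$ otherwise. In this proof, put $y=n^{-1}\sum_{l\ne i,j}x_le_l$. Absorb the factors $e^{\beta x_l}$ into the priors, and let

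$$J(t)=\log \mathbb E\,e^{nU(y+t)},$$

where the expectation is over the resulting independent prior. Then

$$\omega=J\big((e_i+e_j)/n\big)-J(e_i/n)-J(e_j/n)+J(0).$$

We first center the expectation. For $v\in[0,1/2]^2$, reweight the prior by $\exp(n\nabla U(v)\cdot y)$. The causes remain independent, and the mean of $y$ is a continuous function of $v$ with values in $[0,1/2]^2$. By Brouwer's theorem, we can choose $v$ equal to this mean.

Under the reweighted law, $\xi=\sqrt n\,(y-v)$ has mean zero and covariance $\operatorname{diag}(d_1,d_2)$, with $d_1+d_2\le\kappa/4$. Using this law, define

$$\Phi_n(t)=n\big[U(v+t/\sqrt n)-U(v)\big]-\sqrt n\,\nabla U(v)\cdot t,\qquad \Psi_n(t)=\log\mathbb E\,e^{\Phi_n(\xi+t)}.$$

The function $J(t/\sqrt n)-\Psi_n(t)$ is affine, so

$$n\omega=\int_0^1\!\!\int_0^1 e_i^{\mathsf T}\,\nabla^2\Psi_n\Big(\frac{se_i+s'e_j}{\sqrt n}\Big)\,e_j\,ds\,ds'. \tag{4}$$

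Pass to a subsequence on which $e_i,e_j$ are constant and $v,d_1,d_2$ converge. From now on, $D=\operatorname{diag}(d_1,d_2)$ denotes the limit. The vector $\xi$ is a sum of independent centered terms of size at most $n^{-1/2}$, so it converges in law to the possibly degenerate Gaussian $N(0,D)$. Also, $\Phi_n$ and its first two derivatives converge locally uniformly to $-\frac12t^{\mathsf T}Qt$ and its derivatives, where

$$Q=\begin{pmatrix}\alpha-\gamma'&\alpha+\gamma'\\ \alpha+\gamma'&\alpha-\gamma'\end{pmatrix}\quad\text{for some }\gamma'\in[0,\gamma].$$

To pass to the limit in expectations, note three bounds that hold uniformly in $n$:

$$\Phi_n(t)\le\gamma(t_1-t_2)^2/2,\qquad |\nabla\Phi_n(t)|=O(|t|),\qquad \nabla^2\Phi_n=O(1).$$

By Hoeffding's inequality [11], each of $|\xi_1|$, $|\xi_2|$, and $|\xi_1-\xi_2|$ exceeds $u$ with probability at most $2e^{-2u^2/\kappa}$. Since $\gamma<1/\kappa$, the variables $e^{\Phi_n(\xi+t)}$ with $|t|\le1$ have bounded second moments, and $\xi$ has bounded moments of every order. Hence $e^{\Phi_n(\xi+t)}$ and its first two derivatives in $t$ are uniformly integrable.

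For any $t_n\to0$, the matrix $\nabla^2\Psi_n(t_n)$ therefore converges to its Gaussian counterpart,

$$-Q(I+DQ)^{-1}=-\frac{Q-4\alpha\gamma'\operatorname{diag}(d_2,d_1)}{1+(\alpha-\gamma')(d_1+d_2)-4\alpha\gamma'd_1d_2}.$$

By (2), $\alpha-\gamma'-4\alpha\gamma'd_l\ge\alpha-\gamma-\alpha\gamma\kappa>0$ for $l=1,2$. Every entry of the numerator is thus positive, and the denominator is at least 1. By (4), $n\omega$ has a strictly negative limit, a contradiction. □

*Proof of Theorem 1:* Lemma 1 gives $X^-_{\lfloor\kappa n\rfloor}$. Under the prior $p$, the joint probability $\Pr(x,C)$ equals $W(x)=e^{nU(y(x))}$ times a constant common to the whole family. Call $x$ *revealing* for $A$ if $y_1-y_2>\delta$. If $x$ is not revealing, then $f_A(x)=f_0(x)$ and $W(x)\le1$.

For $f_0$, we have $\sum_xW(x)\le2^n$. For $f_A$, consider the diagnoses with $n/2$ causes present, of which $\lfloor(1/2+s_*)n/2\rfloor$ lie in $A$. There are $2^ne^{-n\mathcal I(s_*)-O(\log n)}$ of them, each of weight $e^{n\varphi(s_*)-O(1)}$. By (3), there is $c_1>0$ such that, for large $n$,

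$$\sum_xW(x)\ge2^ne^{3c_1n}. \tag{5}$$

Fix $0<c<\min(c_1,\delta^2,\delta/2)$, and choose $A$ uniformly at random. A fixed $x$ is revealing with probability at most $e^{-\delta^2n}$, by Hoeffding's inequality for sampling without replacement [11]. Run the algorithm on $f_0$. With probability $1-o(1)$, none of its queries is revealing, nor is any diagnosis it outputs. Its run on $f_A$ with the same random bits is then identical.

For task 1, (5) shows that no answer is correct for both $f_0$ and $f_A$.

For task 2, (5) shows that some diagnosis has weight at least $e^{3c_1n}$ under $f_A$, whereas the output has weight at most 1.

For task 3, (5) shows that the posterior under $f_A$ gives mass $1-o(1)$ to revealing diagnoses. The posterior mean of $y_1-y_2$ is therefore at least $\delta/2$. By symmetry, the causes in $A$ share one marginal and the others share another. These two numbers do not depend on $A$ and differ by at least $\delta$. The output on $f_0$ is independent of whether $1\in A$, so the success probability on $f_A$ is at most $1/2+o(1)$. □

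Changing each likelihood by a factor within $1\pm2^{-n}$ changes $\omega$ by $O(2^{-n})$. All likelihoods are at least $e^{-O(n)}$, so the construction survives rounding to $O(n)$ bits.

### B. The Upper Bound

We may assume that $1/4<\kappa<1/2$ and that $n$ is large. Let $k=\lceil\kappa n\rceil$, and let $f$ satisfy $X_k^-$. Write $z_i=2x_i-1$ and $z_L=\sum_{i\in L}z_i$. All variances and covariances are posterior ones, and all constants depend only on $\kappa$.

Let $\pi^j$ be the prior obtained from $\pi$ by closing cause $j$ at a value of posterior probability at least $1/2$.

**Lemma 2:** Let $F$ be a function of $x$, let $b_i\ge0$, and set

$$\mathcal D(\pi)=\operatorname{Var}_\pi F-\sum_ib_i\operatorname{Var}_\pi z_i.$$

If $\pi_j$ maximizes $\mathcal D$ when the other priors are held fixed, then

$$\mathcal D(\pi^j)\ge\mathcal D(\pi)-\operatorname{Cov}_\pi(F,z_j)^2.$$

*Proof:* Let $t_0\le1/2$ be the posterior probability of the discarded value of $x_j$. We may assume $t_0>0$. As $\pi_j$ varies, the posterior runs through all mixtures, with weights $1-t$ and $t$, of the two posteriors with $j$ closed.

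Let $\Delta$ be the difference between their means of $F$. By the law of total variance, $\mathcal D$ is an affine function of $t$ plus $t(1-t)\Gamma$, for a constant $\Gamma\le\Delta^2$. Its derivative vanishes at $t_0$, so

$$\mathcal D(\pi^j)=\mathcal D(\pi)-t_0^2\Gamma\ge\mathcal D(\pi)-t_0^2\Delta^2.$$

Finally, $|\operatorname{Cov}(F,z_j)|=2t_0(1-t_0)|\Delta|\ge t_0|\Delta|$. □

**Lemma 3:** There is a constant $K$ such that $\operatorname{Var}_\pi z_L\le Kn$ for all $\pi$ and $L$.

*Proof:* We begin by constructing the bound. Choose $a\in(1/4,\kappa)$. The equation $g'(s)=\max\{1,(2g(s)/s)^2\}$, with $g(\kappa)=\kappa-a$, has the solution

$$s-a\quad(s\le2a),\qquad \frac{as}{4a-s}\quad(s\ge2a).$$

It is finite on $[\kappa,1]$ because $4a>1$. This is where the threshold enters. By continuous dependence on parameters, for small $\eta>0$ the equation

$$g'(s)=(1-\eta)^{-3}\max\{1,(2g(s)/s)^2\},\qquad g(\kappa)=\kappa-a,$$

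also has a positive increasing $C^1$ solution on $[\kappa,1]$. Fix this $g$, and let $h(u)=u/(1-\eta u^2)$. For $u\in(0,1]$ and $s\in[\kappa,1]$, we have $h(u)>u$ and

$$\min\{h'(u),g'(s)\}>\Big(\frac{h(u)}u\Big)^2,\qquad g'(s)>\Big(\frac{2g(s)}s\Big)^2. \tag{6}$$

These inequalities have a uniform margin when $u$ is bounded away from zero. Put

$$H(l)=nh(l/n),\qquad G(m)=ng(m/n),\qquad B(l,m)=\max\{H(l),G(m)\}.$$

We claim that, for $k\le m\le n$, if $|T|=m$, $L\subseteq T$, and all causes outside $T$ are closed, then

$$\operatorname{Var}z_L<B(|L|,m). \tag{7}$$

The case $m=n$ proves the lemma. For $m=k$, condition $X_k^-$ gives $\operatorname{Var}z_L\le|L|<B(|L|,k)$.

Suppose that (7) holds for $m-1$ but fails for some $T$ of size $m$ and some values of the causes outside $T$. Fix those values and a cause $d\in T$. Consider the maximum of $\operatorname{Var}_\pi z_L-B(|L|,m)$ over $L\subseteq T$ and priors on $T$ with $\pi_d=t$. It is continuous in $t$, negative at $t=0$ by induction, and nonnegative somewhere. Choose $t$ where it is zero, and a maximizing pair $(\pi,L)$.

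Write $l=|L|$, $s=m/n$, $V=\operatorname{Var}z_L=B(l,m)$, and $c_j=\operatorname{Cov}(z_L,z_j)$. For $j\in T\setminus\{d\}$, Lemma 2 and the induction hypothesis give

$$c_j^2>V-B(|L\setminus\{j\}|,m-1). \tag{8}$$

For $j\in L$, maximality gives

$$V-2c_j+\operatorname{Var}z_j=\operatorname{Var}z_{L\setminus\{j\}}\le B(l-1,m)\le V.$$

Thus the $c_j$ with $j\in L$ are nonnegative. Their sum is $V$.

*Case 1: $H(l+1)>G(m-1)$.* Since $G(m-1)\ge(\kappa-a)n$, the ratio $u=l/n$ is bounded away from zero. Also, $V=H(l)+O(1)$. Some $j\in L\setminus\{d\}$ therefore has

$$0\le c_j\le V/(l-1)=h(u)/u+o(1).$$

But (8) gives

$$c_j^2>\min\{H(l)-H(l-1),\,G(m)-G(m-1)\}=\min\{h'(u),g'(s)\}+o(1).$$

For large $n$, this contradicts (6).

*Case 2: $H(l+1)\le G(m-1)$.* Now $V=G(m)=B(l+1,m)$. Let $R=T\setminus L$ and $r=|R|$. Adding $j\in R$ to $L$ cannot increase the variance, so $c_j\le0$ on $R$. By Cauchy–Schwarz and maximality,

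$$\sum_{j\in R}|c_j|=-\operatorname{Cov}(z_L,z_R)\le\sqrt{V\,B(r,m)}\le B(r,m). \tag{9}$$

By (8), every $j\in T\setminus\{d\}$ has $c_j^2>\tau$, where $\tau=G(m)-G(m-1)=g'(s)+o(1)$.

If $B(r,m)=G(m)$, summing $|c_j|$ over $T$ gives $(m-1)\sqrt\tau\le2G(m)$. This contradicts the second inequality of (6).

Otherwise $B(r,m)=H(r)>G(m)$, so $r/n$ is bounded away from zero. Then (9) gives $(r-1)\sqrt\tau\le H(r)$, contradicting the first inequality of (6). □

**Lemma 4:** There is a constant $\Lambda$ that bounds the eigenvalues of the correlation matrix of the open causes under every prior.

*Proof:* Split the causes according to the sign of their covariance with a function $F$. Lemma 3 and Cauchy–Schwarz give

$$\sum_j|\operatorname{Cov}(F,z_j)|\le2\sqrt{Kn\operatorname{Var}F}. \tag{10}$$

Let $\psi_{ij}$ be the absolute change in the posterior probability of $x_j=1$ when $\pi_i$ changes from 0 to 1. In particular, $\psi_{ii}=1$. If we choose $\pi_i$ so that $x_i$ has posterior mean $1/2$, then $\psi_{ij}=|\operatorname{Cov}(z_i,z_j)|$. Since $\psi_{ij}$ does not depend on $\pi_i$, (10) gives, for every prior,

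$$\sum_j\psi_{ij}\le2\sqrt{Kn}. \tag{11}$$

The squared correlation of two open causes is $\psi_{ij}\psi_{ji}$. This expression is continuous in $\pi$ and vanishes when either cause is closed. The correlation matrix therefore extends continuously to all priors if each closed cause is given the corresponding row and column of the identity.

Let $\lambda_m$ be the maximum of its top eigenvalue over the compact set of priors with at most $m$ open causes. For $m\le k$, we use the argument of [6]. Splitting a vector $w$ into its positive and negative parts gives

$$\operatorname{Var}(w\cdot z)\le2\operatorname{Var}(w_+\cdot z)+2\operatorname{Var}(w_-\cdot z)\le2\sum_iw_i^2\operatorname{Var}z_i,$$

so $\lambda_m\le2$.

Now suppose $m>k$ and $\lambda_m>\lambda_{m-1}$. A maximizing prior $\pi$ has exactly $m$ open causes. Put $v_i=\operatorname{Var}_\pi z_i$. Choose $F=w\cdot z$, with $w$ supported on the open causes, such that $\sum_iw_i^2v_i=1$ and $\operatorname{Var}F=\lambda_m$.

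With $b_i=\lambda_mw_i^2$, the function $\mathcal D$ is zero at $\pi$ and remains nonpositive when the prior of any open cause is changed. Lemma 2 thus gives, for each open $j$,

$$(\lambda_m-\lambda_{m-1})N_j\le\operatorname{Cov}_\pi(F,z_j)^2,\qquad N_j=\sum_iw_i^2\operatorname{Var}_{\pi^j}z_i. \tag{12}$$

We next bound $N_j$ from below. Let $E$ be the event that $x_j$ takes the value assigned in $\pi^j$. For open $i$, Bayes's rule under the posterior gives

$$\operatorname{Var}_{\pi^j}z_i=v_i\,\frac{\Pr(E\mid x_i=1)\Pr(E\mid x_i=0)}{\Pr(E)^2}\ge v_i(1-2\psi_{ij}).$$

The inequality holds because one factor in the numerator is at least $\Pr(E)$, the other is at least $\Pr(E)-\psi_{ij}$, and $\Pr(E)\ge1/2$.

Hence $N_j\ge1-2\sum_iw_i^2v_i\psi_{ij}$. By (11), at most $8\sqrt{Kn}$ open causes have $N_j<1/2$. At least $n/5$ open causes remain, and by (10) one of them has $\operatorname{Cov}(F,z_j)^2\le100K\lambda_m/n$. Substituting in (12),

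$$\lambda_m-\lambda_{m-1}\le200K\lambda_m/n.$$

For large $n$, it follows that $\lambda_n\le2(1-200K/n)^{-n}\le2e^{400K}$. □

*Proof of Theorem 2:* Part 1 is Lemma 4. Part 2 follows by the local-to-global argument of [1], [3], which we include.

Suppose $m$ causes are open. For any $F$, put $c_j=\operatorname{Cov}(F,z_j)$ and $v_j=\operatorname{Var}z_j$. Cauchy–Schwarz applied to $F$ and $\sum_j(c_j/v_j)z_j$ gives

$$\sum_jc_j^2/v_j\le\lambda_m\operatorname{Var}F,$$

where the sums run over open causes. Since $c_j^2/v_j=\operatorname{Var}\mathbb E[F\mid x_j]$, observing a random open cause retains, in expectation, at least a fraction $1-\lambda_m/m$ of the variance.

Repeat until two open causes remain. The expected variance left is the Dirichlet form of the pair sampler. Its spectral gap is therefore at least

$$\prod_{m=3}^{k}\Big(1-\frac2m\Big)\prod_{m=k+1}^{n}\Big(1-\frac{\Lambda}{m}\Big)\ge\frac{2e^{-8\Lambda}}{n^2}.$$

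For part 3, every nonzero posterior probability is at least $2^{-O(nb)}$. The sampler is an average of orthogonal projections, so it has no negative eigenvalues. It therefore reaches total variation distance $\zeta$ from the posterior in $O(n^2(nb+\log(1/\zeta)))$ steps. The same holds after closing any causes, and cases with fewer than two open causes are handled directly. Sample averages give the marginals.

To estimate $\Pr(C)$, use the standard reduction from counting to sampling [12]. Fix the causes one at a time, at values that sampling shows to have conditional probability at least $1/3$. Estimate each of these probabilities within a factor $1+\epsilon/(3n)$, where we may assume $\epsilon\le1$. Their product estimates $\Pr(x\mid C)$ for the resulting diagnosis $x$, and $\Pr(C)=\Pr(x)f(x)/\Pr(x\mid C)$. □

### C. The Extensions

*Proof of Theorem 3:* We use two published results.

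- For fixed $\delta>0$, there are binary codes of polynomial length $N$, with polynomial-time encoding, for which one can list in polynomial time all messages whose codewords agree with a given word in at least $(1/2+\delta)N$ places [9].
- Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm decides satisfiability of formulas promised to have at most one satisfying assignment [14].

Given such a formula, encode its assignments by this code and put $n=2N$. An assignment with codeword $u$ determines the set $A$ whose indicator is $u$ followed by its complement. A diagnosis that is revealing for $A$ agrees with this indicator in more than $(1/2+\delta)n$ places. Thus its first half, or the complement of its second half, agrees with $u$ in more than $(1/2+\delta)N$ places.

On input $x$, the circuit decodes both of these words and tests the listed assignments. If one satisfies the formula, it outputs $f_A(x)$ for the corresponding $A$. Otherwise it outputs $f_0(x)$. Values are computed to relative precision $2^{-n}$.

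Up to this rounding, the circuit computes $f_0$ if the formula is unsatisfiable and $f_A$ if it is satisfiable. Both satisfy the promise. By (5), an estimate of $\Pr(C)$ within a factor $e^{cn}$ distinguishes them. □

*Proof of Theorem 4:* For $f$ in the family of Theorem 1, take $M$ conditionally independent findings, each with likelihood $q=f^{1/M}$. Their conjunction has likelihood $f$, and a query to $q$ is equivalent to a query to $f$. Positive influences and $X_2^-$ pass from $f$ to $q$.

Fix a pair of causes and values for the others. Let $\sigma=\log(f_{10}/f_{00})$ and $\sigma'=\log(f_{01}/f_{00})$. Both lie in $(0,3\beta/2]$, and Lemma 1 gives $\omega\le-c_0/n$. Expanding,

$$q_{11}+q_{00}-q_{10}-q_{01}=q_{00}\,e^{(\sigma+\sigma')/M}\Big[(1-e^{-\sigma/M})(1-e^{-\sigma'/M})-(1-e^{\omega/M})\Big].$$

For large $n$, the bracket is at most $9\beta^2/(4M^2)-c_0/(2nM)$. It is negative for $M=\lceil5\beta^2n/c_0\rceil$, which gives negative additive synergy. □

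## References

[1] V. L. Alev and L. C. Lau, "Improved analysis of higher order random walks and applications," in *Proc. STOC*, 2020.

[2] N. Anari, F. Koehler, and T.-D. Vuong, "Trickle-down in localization schemes and applications," in *Proc. STOC*, 2024; arXiv:2407.16104.

[3] N. Anari, K. Liu, and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," in *Proc. FOCS*, 2020.

[4] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," in *Proc. STOC*, 2012, pp. 1107–1116.

[5] M. J. Druzdzel and M. Henrion, "Intercausal reasoning with uninstantiated ancestor nodes," in *Proc. UAI*, 1993; arXiv:1303.1492.

[6] R. Eldan and O. Shamir, "Log concavity and concentration of Lipschitz functions on the Boolean hypercube," *J. Funct. Anal.*, 2022; arXiv:2007.13108.

[7] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, vol. 40, pp. 1133–1153, 2011.

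[8] A. Gotovos, S. H. Hassani, and A. Krause, "Sampling from probabilistic submodular models," in *Proc. NIPS*, 2015.

[9] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," in *Proc. STOC*, 2000.

[10] M. Henrion, "Search-based methods to bound diagnostic probabilities in very large belief nets," in *Proc. UAI*, 1991, pp. 142–150.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoret. Comput. Sci.*, vol. 43, pp. 169–188, 1986.

[13] I. Oppenheim, "Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps," *Discrete Comput. Geom.*, vol. 59, pp. 293–330, 2018.

[14] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, pp. 85–93, 1986.

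[15] D. G. Wagner, "Negatively correlated random variables and Mason's conjecture," arXiv:math/0602648, 2006.

[16] M. P. Wellman and M. Henrion, "Explaining 'explaining away,'" *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 15, pp. 287–292, 1993.
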